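\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\allowdisplaybreaks

\title{Exact Distributional Shapley Values for Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distributional Shapley value (DShapley) measures how much a data point improves a model, on average over random training sets of all sizes up to $m$. For linear regression, Kwon, Rivas and Zou found an exact expression when the inputs are Gaussian, the estimator is unregularized, and training sets smaller than the dimension $p$ are discarded. We remove the last two restrictions. For every ridge penalty, positive definite covariance, dimension and range of training set sizes, we express DShapley exactly through an explicit double integral. The expression gives a deterministic algorithm that values a point to accuracy $\varepsilon$ in $p^2\,\mathrm{polylog}(mp/\varepsilon)$ arithmetic operations after one eigendecomposition. We also show that it remains accurate for non-Gaussian inputs with four moments, with an error bound whose order cannot be improved over the sub-Gaussian class.
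\end{abstract}

\section{Introduction}
Data valuation asks how the credit for a trained model should be divided among its training points. Data Shapley answers by averaging the marginal contribution of a point over the subsets of a given dataset \citep{ghorbani2019,jia2019}. The distributional Shapley value (DShapley) of \citet{ghorbani2020} also averages over the dataset, so that the value does not depend on which other points happened to be collected. Evaluating this average from its definition requires a large number of model fits.

\citet{kwon2021} showed that these fits can be avoided in linear regression. Their main result (Theorem 2 there) writes DShapley of the least squares estimator with Gaussian inputs as a sum of chi-squared expectations. It requires the ridge penalty $\gamma$ to be zero, and it assigns zero utility to all datasets with fewer than $q$ points, where $q\ge p+3$. It therefore leaves out the small datasets, on which a single point can matter most, and it does not cover problems with more features than samples. For $\gamma>0$, their formulas contain a remainder $h(\gamma)$ that is described only as $\gamma\to0$. This remainder can be the entire value, as it is for noiseless data.

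This paper determines the value for every $\gamma>0$ and every $q\ge1$. \textbf{Theoretical contributions:} for Gaussian inputs with arbitrary covariance, we give an exact expression for DShapley with no remainder and no relation between $p$, $q$ and $m$ (Theorem~\ref{thm:exact}). For inputs with four moments and $q$ above a constant multiple of $p$, the same expression is accurate to order $p/q$ relative to the natural scale of the value, and to order $\sqrt p/q$ when the whitened coordinates are independent (Theorem~\ref{thm:four}). The earlier sub-Gaussian bounds have relative width of order $\sqrt{p/q}$. \textbf{Algorithmic contributions:} we evaluate the exact expression by a deterministic algorithm whose cost is polylogarithmic in $m$ and in the inverse accuracy (Theorem~\ref{thm:alg}).

\paragraph{Related works}
Sampling estimators of distributional values have become faster \citep{li2024}, but they still evaluate the utility on random datasets. Recent analytic results are asymptotic. \citet{tamine2026} identify the leading term of the Shapley value of a dataset as the number of players grows. \citet{liu2026} prove that rescaled data Shapley values converge at rate $m^{-1/2}$ to a one-dimensional integral of influence functions. Their result allows general smooth losses, and it concerns a fixed dimension and, in our notation, a penalty proportional to $m$. \citet{cui2026} characterizes leave-one-out influences when the dimension is proportional to the sample size. To our knowledge, Theorem 2 of \citet{kwon2021} is still the most general exact evaluation of DShapley in linear regression.

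The risk of ridge regression has accurate deterministic approximations \citep{dobriban2018,hastie2022,cheng2024}, and \citet{derezinski2020} obtained exact risk formulas for the minimum norm estimator after replacing independent sampling by a determinantal design. We keep independent sampling. Our method is closest to that of \citet{recher2012}, who used supersymmetry to reduce an averaged ratio of real Wishart determinants to a twofold integral, and so obtained the eigenvalue density. The idea of such a reduction is theirs. We apply it to the optimal value of a penalized regression, and we replace anticommuting variables by the expected determinant identity of \citet{marcus2015}. The non-Gaussian result uses Lindeberg's replacement method \citep[see][]{chatterjee2006} and a lower tail bound of \citet{oliveira2016}.

\section{Preliminaries}
Let $P$ be the distribution of $(X,Y)\in\mathbb R^p\times\mathbb R$. Throughout, we assume
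\begin{equation}\label{eq:model}
Y=X^T\beta+e,\qquad \E[e\mid X]=0,\qquad \mathrm{Var}(e\mid X)=\sigma^2,\qquad \E[XX^T]=\Sigma\succ0 .
\end{equation}
The test risk of $\theta\in\mathbb R^p$ is $R(\theta)=\sigma^2+(\theta-\beta)^T\Sigma(\theta-\beta)$. Datasets are multisets. For a dataset $S$ with design matrix $X_S$ and outputs $Y_S$, and for $\gamma>0$, the ridge estimator is $\hat\beta_S=(X_S^TX_S+\gamma I)^{-1}X_S^TY_S$, with $\hat\beta_\emptyset=0$. The point to be valued is $z^*=(x^*,y^*)$, and $e^*=y^*-x^{*T}\beta$. We write $\|\cdot\|$ for the Euclidean and operator norms.

Fix integers $1\le q\le m$. Following \citet{kwon2021}, the utility is $U(S)=(C_{\rm lin}-R(\hat\beta_S))\mathbf 1(|S|\ge q)$, and DShapley is
\[
\nu=\frac1m\sum_{n=0}^{m-1}\E_{S\sim P^n}\big[U(S\cup\{z^*\})-U(S)\big].
\]
A change of $C_{\rm lin}$ adds the same number to the value of every point. We take $C_{\rm lin}=\E_{S\sim P^{q-1}}R(\hat\beta_S)$, as in their Proposition 1, which gives
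\begin{equation}\label{eq:nu}
\nu=\frac1m\sum_{n=q-1}^{m-1}\Delta_n,\qquad \Delta_n:=\E_{S\sim P^n}\big[R(\hat\beta_S)-R(\hat\beta_{S\cup\{z^*\}})\big].
\end{equation}
When $q=1$, the utility is simply $R(0)-R(\hat\beta_S)$ and no dataset is discarded.

We use the falling factorial $(a)_k=a(a-1)\cdots(a-k+1)$, with $(a)_0=1$, also for negative $a$. Divided differences are defined by $f[t_0]=f(t_0)$ and
\[
f[t_0,\dots,t_k]=\frac{f[t_1,\dots,t_k]-f[t_0,\dots,t_{k-1}]}{t_k-t_0},
\]
and by continuity at repeated nodes. Finally, $\iota(t)=t$ is the identity function, so that $(\iota^jf)(t)=t^jf(t)$, and $f^\zeta(t)=f(t+\zeta)$ denotes a shift.

\section{Distributional Shapley values for ridge regression and classification}
Sec.~\ref{s:general} writes the marginal contribution as the derivative of an optimal value. Sec.~\ref{s:gauss} evaluates it for Gaussian inputs and gives the algorithm. Sec.~\ref{s:four} treats inputs with four moments, and Sec.~\ref{s:binary} treats binary labels.

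\subsection{A general reformulation through optimal values}\label{s:general}
We start from the standard device of adding a small multiple of the test risk to the training objective. For $\zeta\ge0$, let
\[
J_S(\zeta)=\min_\theta\big\{\zeta R(\theta)+\gamma\|\theta\|^2+\|Y_S-X_S\theta\|^2\big\}.
\]

\begin{proposition}[A general form of the marginal contribution]\label{prop:general}
For every fixed dataset $T$ and every $n\ge0$, $\E_{S\sim P^n}R(\hat\beta_{S\cup T})$ is the right derivative of $\E_{S\sim P^n}J_{S\cup T}(\zeta)$ at $\zeta=0$. In particular,
\[
\Delta_n=\partial_\zeta\,\E_{S\sim P^n}\big[J_S(\zeta)-J_{S\cup\{z^*\}}(\zeta)\big]\Big|_{\zeta=0+}.
\]
\end{proposition}

The advantage of $J_S$ over the risk is that it is a ratio of just two determinants. For Gaussian inputs, this ratio can be averaged exactly.

\subsection{Exact values when inputs are Gaussian}\label{s:gauss}
For $t\ge0$, let $\beta_t=t(t\Sigma+\gamma I)^{-1}\Sigma\beta$ be the population ridge solution at sample size $t$. We describe the population by two scalar functions,
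\[
D(t)=\det(t\Sigma+\gamma I),\qquad L(t)=\sigma^2t+\gamma\beta^T\beta_t,
\]
and the point by its leverage curve and residual curve,
\[
\ell(t)=x^{*T}(t\Sigma+\gamma I)^{-1}x^*,\qquad r(t)=y^*-x^{*T}\beta_t .
\]
Adding the point changes $D$ and $L$ into
\[
D_*=D\,(1+\ell),\qquad L_*=L+\frac{r^2}{1+\ell}.
\]
For any pair of functions $(D,L)$, put $H(t)=t+tD'(t)/D(t)$ and define
\begin{align}
K_{D,L}(t;s_1,s_2)=\frac{D(t)}{\sqrt{D(s_1)D(s_2)}}\Big\{&\big(H[t,s_1]\,H[t,s_2]+(\iota H)[t,t,s_1,s_2]\big)L(t)\notag\\
&+H[t,s_2]\,(\iota L)[t,t,s_1]+H[t,s_1]\,(\iota L)[t,t,s_2]\notag\\
&+2\,(\iota^2L)[t,t,t,s_1,s_2]\Big\}.\label{eq:K}
\end{align}
The proof below shows that, for the two pairs above and their shifts, this is a polynomial in $t$ of degree at most $p+1$. We may therefore define coefficients $\Psi_k$ by
\begin{equation}\label{eq:Psi}
\sum_{k=0}^{p+1}\Psi_k(s_1,s_2)\,t^k=\partial_\zeta\big(K_{D^\zeta,L^\zeta}-K_{D_*^\zeta,L_*^\zeta}\big)(t;s_1,s_2)\Big|_{\zeta=0}.
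\end{equation}
Each $\Psi_k$ is an explicit algebraic function that does not depend on $m$ or $q$.

\begin{theorem}[Exact DShapley for ridge regression]\label{thm:exact}
Assume \eqref{eq:model} with $X\sim\mathcal N(0,\Sigma)$, and let $\gamma>0$. For every $n\ge0$,
\begin{equation}\label{eq:Delta}
\Delta_n=\sum_{k=0}^{p+1}(n-2)_k\,\E\,\Psi_k(s_1,s_2),
\end{equation}
where $s_1\ge s_2$ are the eigenvalues of a standard $2\times2$ Wishart matrix with $n$ degrees of freedom. Moreover, for all $1\le q\le m$,
\begin{equation}\label{eq:main}
\nu=\frac1m\sum_{\substack{n\in\{0,1\}\\ q\le n+1\le m}}\Delta_n+\frac1m\int_0^\infty\!\!\int_0^\infty e^{-\xi}\sum_{k=0}^{p+1}\pi_k(\rho)\,\rho^k\,\Psi_k(s_1,s_2)\,d\rho\,d\xi ,
\end{equation}
where $s_{1,2}=\rho+\xi\pm\sqrt{\xi^2+2\rho\xi}$ and $\pi_k(\rho)=\Pr(q\le \mathrm{Poisson}(\rho)+k+3\le m)$. The two initial terms, which are absent when $q\ge3$, are
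\[
\Delta_0=L'(0)-L_*'(0),\qquad \Delta_1=\int_0^\infty e^{-\xi}\sum_{k=0}^{p+1}(-1)^kk!\,\Psi_k(2\xi,0)\,d\xi .
\]
\end{theorem}

The same formula holds below, at and above the interpolation threshold $n=p$, and the errors need not be Gaussian. The point enters only through the curves $\ell$ and $r^2$. As $\gamma\to0$ with $t>0$ fixed, $t\ell(t)\to x^{*T}\Sigma^{-1}x^*$ and $r(t)\to e^*$, so the curves reduce to the two statistics found by \citet{kwon2021}. For $q\ge p+3$, the least squares value is the limit of \eqref{eq:main}, up to the choice of $C_{\rm lin}$. This follows by dominated convergence, because the ridge estimator has norm at most that of the least squares estimator, whose second moment is finite for $n\ge p+2$.\footnote{In their displayed formula the dataset size runs from $q$ to $m$. The definition of DShapley gives the range $q-1$ to $m-1$, which we use.}

\paragraph{Sets and other weights}
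We prove \eqref{eq:Delta} for the addition of an arbitrary dataset $T$, with $D_*(t)=\det(t\Sigma+\gamma I+X_T^TX_T)$ and $L_*=J_T$. With $q=1$, \eqref{eq:main} thus also gives DShapley of a set. Since \eqref{eq:Delta} holds for each $n$ separately, it determines the value under any other weighting of dataset sizes as well.

\paragraph{Efficient computation of DShapley}
The algorithm of \citet{kwon2021} draws Monte Carlo samples for each dataset size. Its cost is linear in $m$, and its error decreases as the inverse square root of the number of samples. In \eqref{eq:main} the sum over sizes has already been carried out, and the integrand is analytic, so quadrature converges exponentially. We count operations in exact arithmetic, with unit cost for elementary functions and the Poisson distribution function.

\begin{algorithm}[t]
\caption{DShapley for the ridge estimator with Gaussian inputs.}\label{alg:main}
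\begin{algorithmic}
\Require An eigendecomposition of $\Sigma$; the parameters $\beta,\sigma^2,\gamma,q,m$; a point $z^*$; an accuracy $\varepsilon$.
\State Form the rational functions $D,L,D_*,L_*$.
\State Build the quadrature grid of Appendix~\ref{a:alg}, rounding the weights $\pi_k$ as described there.
\For{each node $(\rho,\xi)$}
\State Compute $\Psi_0,\dots,\Psi_{p+1}$ from \eqref{eq:K} and \eqref{eq:Psi} by polynomial arithmetic.
\EndFor
\State \Return the quadrature approximation $\hat\nu$ of \eqref{eq:main}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Cost of computing DShapley]\label{thm:alg}
In the setting of Theorem~\ref{thm:exact}, let $B\ge2$ be an upper bound for $\gamma$, $1/\gamma$, $\|\Sigma\|$, $\|\Sigma^{-1}\|$, $\|\beta\|$, $\sigma$, $\|x^*\|$ and $|y^*|$. For every $\varepsilon\in(0,1/2)$, Alg.~\ref{alg:main} returns $\hat\nu$ with $|\hat\nu-\nu|\le\varepsilon$ in $O\big(p^2\log^5(mpB/\varepsilon)\big)$ operations.
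\end{theorem}

The eigendecomposition is shared by all points. After it, and up to logarithmic factors, valuing a point costs as much as computing its Mahalanobis distance.

\subsection{Distributional Shapley values when inputs have four moments}\label{s:four}
We now bound the error made by using \eqref{eq:main} for non-Gaussian inputs.

\begin{definition}[Regular inputs]
Let $\kappa\ge2$ and $\omega\ge2\sqrt p$. We call $X$ $(\kappa,\omega)$-regular if $Z=\Sigma^{-1/2}X$ satisfies
\[
\E(v^TZ)^4\le\kappa^2\|v\|^4,\qquad \mathrm{Var}(Z^TAZ)\le\omega^2\|A\|^2
\]
for all $v\in\mathbb R^p$ and all real symmetric matrices $A$.
\end{definition}

The first condition implies $\E\|Z\|^4\le\kappa^2p^2$, and hence the second with $\omega=\kappa p$. It holds for all sub-Gaussian inputs and for many heavy-tailed ones. If $Z$ has independent centered coordinates, we may take $\omega=\kappa\sqrt p$, since then $\mathrm{Var}(Z^TAZ)=2\tr A^2+\sum_i(\E Z_i^4-3)A_{ii}^2$. Gaussian inputs are regular for all admissible $(\kappa,\omega)$.

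Let $\nu_{\rm G}$ be the right side of \eqref{eq:main}, computed with the parameters $(\Sigma,\beta,\sigma^2)$ of $P$. Put $\lambda_0=\gamma/\|\Sigma\|$, $N=q+\lambda_0$, $d=\|\Sigma^{-1/2}x^*\|$, $g=\gamma\|\Sigma^{-1/2}\beta\|$, and
\[
\mathcal V=\frac1m\left(\frac{d^2(e^{*2}+\sigma^2)+dg|e^*|}{N}+\frac{d^2g^2}{N^2}\right).
\]

\begin{theorem}[DShapley under four moments]\label{thm:four}
(i) Assume \eqref{eq:model} with $(\kappa,\omega)$-regular inputs. There is a constant $C$, depending only on $\kappa$, such that if $N\ge C(p+\log_+(1/\lambda_0))$, then for every point $z^*$ and every $m\ge q$,
\[
|\nu|\le C\,\mathcal V\qquad\text{and}\qquad|\nu-\nu_{\rm G}|\le C\,\frac{\omega}{N}\,\mathcal V .
\]
(ii) There are absolute constants $c,C>0$ with the following property. For $\gamma=1$, $p\ge C$, $q\ge Cp$ and $m\ge2q$, there are a point $z^*$ and a model \eqref{eq:model}, with $\Sigma=I$, bounded outputs and inputs of sub-Gaussian norm at most $C$, such that $|\nu-\nu_{\rm G}|\ge c\,(p/N)\,\mathcal V>0$.
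\end{theorem}

\paragraph{Comparison with the sub-Gaussian bounds}
Theorem 3 of \citet{kwon2021} assumes sub-Gaussian inputs and bounded outputs. It locates the terms of the $j$-th summand up to factors $1\pm O(\sqrt{(p+\log m)/j})$, and it retains the remainder $h(\gamma)$. Part (i) needs neither assumption and has no unquantified term. For small $\gamma$, the scale $\mathcal V$ is about $d^2(e^{*2}+\sigma^2)/(mq)$, which is the scale of the terms in their bounds when $d^2\le q\le m/2$. On this scale the accuracy improves from $\sqrt{p/q}$ to $p/q$. For independent coordinates it improves to $\sqrt p/q$, which tends to zero even when $q$ is proportional to $p$.

The two models compared in (ii) have the same $(\Sigma,\beta,\sigma^2)$. Hence no formula that uses only these parameters of $P$ can achieve a better order than $p/N$ over the sub-Gaussian class.

\subsection{Application to binary classification}\label{s:binary}
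Suppose $Y\in\{0,1\}$ and $\E[Y\mid X]=\mu=(1+e^{-X^T\beta})^{-1}$, and let $w=\mu(1-\mu)$. \citet{kwon2021} value such data through the reweighted least squares variables
\[
\tilde X=w^{1/2}X,\qquad \tilde Y=\tilde X^T\beta+w^{-1/2}(Y-\mu),
\]
and their algorithm returns a lower bound on the resulting value. The last term of $\tilde Y$ has conditional mean zero and variance one given $X$, and therefore also given $\tilde X$. So \eqref{eq:model} holds for $(\tilde X,\tilde Y)$, and we obtain the following.

\begin{corollary}[DShapley in binary classification]
If $\tilde X$ is $(\kappa,\omega)$-regular, then Theorem~\ref{thm:four}(i) holds for DShapley of the transformed point, with $\Sigma=\E[wXX^T]$ and $\sigma^2=1$. The approximation $\nu_{\rm G}$ is computed by Alg.~\ref{alg:main}.
\end{corollary}

\section{Concluding remarks}
We have evaluated DShapley exactly for ridge regression with Gaussian inputs, at all dataset sizes, and have shown that the result can be computed at a cost polylogarithmic in $m$ and $1/\varepsilon$. For other inputs the formula is an approximation with a proved error bound. Our results take $(\Sigma,\beta,\sigma^2)$ as given and count exact arithmetic operations. The effect of estimating these parameters and the floating-point behavior of the algorithm are not studied here.

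\appendix
\section{Proofs}
We repeatedly use the following consequence of the Sherman--Morrison formula. For $A\succ0$,
\begin{equation}\label{eq:update}
\min_\theta\big\{(\theta-\theta_0)^TA(\theta-\theta_0)+(y-x^T\theta)^2\big\}=\frac{(y-x^T\theta_0)^2}{1+x^TA^{-1}x},
\end{equation}
and the minimizer is $\theta_0+A^{-1}x\,(y-x^T\theta_0)/(1+x^TA^{-1}x)$.

\subsection{Proof of Proposition~\ref{prop:general}}
\begin{proof}
Let $\theta_\zeta$ be the minimizer in $J_{S\cup T}(\zeta)$. Using each of $\theta_0$ and $\theta_\zeta$ as a candidate in the other problem gives, for $\zeta>0$,
\[
0\le R(\theta_\zeta)\le\frac{J_{S\cup T}(\zeta)-J_{S\cup T}(0)}{\zeta}\le R(\theta_0).
\]
As $\zeta\to0$, we have $\theta_\zeta\to\theta_0=\hat\beta_{S\cup T}$. Also $\gamma\|\theta_0\|^2\le J_{S\cup T}(0)\le\|Y_{S\cup T}\|^2$, so $J_{S\cup T}(0)$ and $R(\theta_0)$ are integrable. The claim follows by dominated convergence.
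\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{a:exact}
We first recall the identity of \citet[Theorem 4.1]{marcus2015}, in the form we need.

\begin{lemma}\label{lem:mss}
Let $A$ be a fixed square matrix, and let $w_1,\dots,w_n$ be independent random vectors with $\E[w_jw_j^T]=C_j$. Then
\[
\E\det\Big(A+\sum_jw_jw_j^T\Big)=\prod_j(1+\partial_{u_j})\det\Big(A+\sum_ju_jC_j\Big)\Big|_{u=0}.
\]
\end{lemma}
\begin{proof}
The expectation of $\det(A+w_1w_1^T)=\det A+w_1^T\mathrm{adj}(A)w_1$ is $(1+\partial_{u_1})\det(A+u_1C_1)|_{u_1=0}$. Apply this to one vector at a time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Fix a dataset $T$, and let $D_T(t)=\det(t\Sigma+\gamma I+X_T^TX_T)$ and $L_T=J_T$. Direct minimization gives $(D_\emptyset,L_\emptyset)=(D,L)$. The matrix determinant lemma and \eqref{eq:update} give $(D_{\{z^*\}},L_{\{z^*\}})=(D_*,L_*)$. The main task is to show that
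\begin{equation}\label{eq:EJ}
\E_{S\sim P^n}J_{S\cup T}(\zeta)=\E\Big[(1+\partial_t)^{n-2}K_{D_T^\zeta,L_T^\zeta}(t;s_1,s_2)\big|_{t=0}\Big].
\end{equation}
Negative powers are allowed here because $1+\partial_t$ is invertible on polynomials. For every integer $a$, the binomial series gives $(1+\partial_t)^at^k|_{t=0}=(a)_k$.

[Step 1] A ratio of determinants. Write $\Sigma^{-1/2}(\gamma I+X_T^TX_T)\Sigma^{-1/2}=O\Lambda O^T$, with $O$ orthogonal and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_p)\succ0$. Substitute $\theta=\beta+\Sigma^{-1/2}O\delta$. For some $b\in\mathbb R^p$ and $c\ge0$,
\[
R(\theta)=\sigma^2+\|\delta\|^2,\qquad \gamma\|\theta\|^2+\|Y_T-X_T\theta\|^2=c-2b^T\delta+\delta^T\Lambda\delta .
\]
The kernel \eqref{eq:K} is unchanged when $D_T$ is multiplied by a positive constant, so we may take
\[
D_T(t)=\prod_i(\lambda_i+t),\qquad L_T(t)=c+\sigma^2t-\sum_i\frac{b_i^2}{\lambda_i+t}.
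\]
Adding $\zeta R(\theta)$ replaces $(c,\Lambda)$ by $(c+\sigma^2\zeta,\Lambda+\zeta I)$, and thus $(D_T,L_T)$ by $(D_T^\zeta,L_T^\zeta)$. The argument below applies to any nonnegative quadratic with $\Lambda\succ0$, so it suffices to treat $\zeta=0$.

The matrix $Z=X_S\Sigma^{-1/2}O$ has independent standard Gaussian entries. With $e_S=Y_S-X_S\beta$,
\[
J_{S\cup T}(0)=c+\|e_S\|^2-(b+Z^Te_S)^T(\Lambda+Z^TZ)^{-1}(b+Z^Te_S).
\]
This is quadratic in $e_S$, so its mean is unchanged if we take $e_S\sim\mathcal N(0,\sigma^2I_n)$ independent of $Z$. We do so from now on. By the Schur complement formula,
\[
J_{S\cup T}(0)=\frac{\det(\bar\Lambda+\bar Z^T\bar Z)}{\det(\Lambda+Z^TZ)},\qquad \bar\Lambda=\begin{pmatrix}\Lambda&b\\b^T&c\end{pmatrix}\succeq0,\qquad \bar Z=(Z,\ e_S).
\]

[Step 2] The denominator. Let $Q$ be an independent $n\times2$ standard Gaussian matrix. Each of its columns contributes a factor $\det(I_n+Z\Lambda^{-1}Z^T)^{-1/2}$ to the following expectation, so
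\[
\frac1{\det(\Lambda+Z^TZ)}=\frac1{\det\Lambda}\,\E_Q\exp\Big(-\frac12\tr(QQ^TZ\Lambda^{-1}Z^T)\Big).
\]
All integrands are nonnegative, so we may condition on $Q$ and integrate over $\bar Z$ first. Let $s_1\ge s_2$ be the eigenvalues of $Q^TQ$, and put $s_j=0$ for $j>2$. Note that $s_j=0$ also for $j>n$. Multiplying $\bar Z$ on the left by an orthogonal matrix preserves both its law and $\bar Z^T\bar Z$. We may therefore assume $QQ^T=\mathrm{diag}(s_1,\dots,s_n)$, and the exponential becomes $\prod_j\exp(-s_jz_j^T\Lambda^{-1}z_j/2)$, where $z_j^T$ is row $j$ of $Z$.

The $j$-th factor has mean $\sqrt{\det\Lambda/D_T(s_j)}$. After normalization, it changes the law of row $j$ of $\bar Z$ into the centered Gaussian law with covariance $C(s_j)$, where
\[
C(s)=\mathrm{diag}\Big(\frac{\lambda_1}{\lambda_1+s},\dots,\frac{\lambda_p}{\lambda_p+s},\ \sigma^2\Big).
\]
The rows remain independent. Hence, with $w_j\sim\mathcal N(0,C(s_j))$ independent given $(s_1,s_2)$,
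\[
\E J_{S\cup T}(0)=\E\,\frac{\det(\bar\Lambda+\sum_{j\le n}w_jw_j^T)}{\sqrt{D_T(s_1)D_T(s_2)}} .
\]

[Step 3] The numerator. Define $F(t,u)=\det(\bar\Lambda+tC(0)+u_1C(s_1)+u_2C(s_2))$. Explicitly,
\begin{equation}\label{eq:F}
F(t,u)=\Big(\prod_id_i\Big)\Big(c+\sigma^2(t+u_1+u_2)-\sum_i\frac{b_i^2}{d_i}\Big),\qquad d_i=\lambda_i+t+\sum_{a=1}^2\frac{u_a\lambda_i}{\lambda_i+s_a}.
\end{equation}
This is a polynomial of degree at most $p+1$ in $t$. By Lemma~\ref{lem:mss},
\begin{equation}\label{eq:EJ2}
\E J_{S\cup T}(0)=\E\,\frac{(1+\partial_t)^{n-2}(1+\partial_{u_1})(1+\partial_{u_2})F\,\big|_{t=0,\,u=0}}{\sqrt{D_T(s_1)D_T(s_2)}}.
\end{equation}
This includes $n<2$: if $a>n$, then $s_a=0$, so $F$ depends on $t$ and $u_a$ only through their sum, and $1+\partial_{u_a}$ cancels one factor $(1+\partial_t)^{-1}$.

[Step 4] Identification of the kernel. Let $\alpha_{ia}=\lambda_i/((\lambda_i+t)(\lambda_i+s_a))$, so that $d_i=(\lambda_i+t)(1+u_1\alpha_{i1}+u_2\alpha_{i2})$. Write $e^{u_1+u_2}F=D_T(t)\,\mathsf A(u)\,\mathsf B(u)$, where $\mathsf A=e^{u_1+u_2}\prod_i(1+u_1\alpha_{i1}+u_2\alpha_{i2})$ and $\mathsf B$ is the second factor in \eqref{eq:F}. Then, at $u=0$ and with subscripts denoting derivatives in $u$,
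\begin{equation}\label{eq:leibniz}
(1+\partial_{u_1})(1+\partial_{u_2})F=\partial_{u_1}\partial_{u_2}(e^{u_1+u_2}F)=D_T(t)\big(\mathsf A_{12}L_T(t)+\mathsf A_2\mathsf B_1+\mathsf A_1\mathsf B_2+\mathsf B_{12}\big).
\end{equation}
For $f(t)=1/(\lambda+t)$, the function $\iota^jf-(-\lambda)^jf$ is a polynomial of degree less than $j$. Therefore
\[
(\iota^jf)[t_0,\dots,t_k]=\frac{(-1)^{j+k}\lambda^j}{(\lambda+t_0)\cdots(\lambda+t_k)}\qquad(k\ge j).
\]
We apply this to $L_T$ and to $H(t)=t+\sum_it/(\lambda_i+t)$, and obtain
\begin{align*}
\mathsf A_a&=1+\sum_i\alpha_{ia}=H[t,s_a],\\
\mathsf A_{12}&=\mathsf A_1\mathsf A_2-\sum_i\alpha_{i1}\alpha_{i2}=H[t,s_1]H[t,s_2]+(\iota H)[t,t,s_1,s_2],\\
\mathsf B_a&=\sigma^2+\sum_i\frac{b_i^2\alpha_{ia}}{\lambda_i+t}=(\iota L_T)[t,t,s_a],\\
\mathsf B_{12}&=-2\sum_i\frac{b_i^2\alpha_{i1}\alpha_{i2}}{\lambda_i+t}=2(\iota^2L_T)[t,t,t,s_1,s_2].
\end{align*}
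Comparing \eqref{eq:leibniz} with \eqref{eq:K} gives
\begin{equation}\label{eq:KF}
K_{D_T,L_T}(t;s_1,s_2)=\frac{(1+\partial_{u_1})(1+\partial_{u_2})F(t,u)\,|_{u=0}}{\sqrt{D_T(s_1)D_T(s_2)}}.
\end{equation}
Thus the kernel is a polynomial in $t$ of degree at most $p+1$, and \eqref{eq:EJ} follows from \eqref{eq:EJ2}.

By \eqref{eq:F} and \eqref{eq:KF}, each coefficient of $K_{D_T^\zeta,L_T^\zeta}$ is a polynomial in $\zeta$ and the quantities $(\lambda_i+\zeta+s_a)^{-1/2}$. It is therefore bounded, together with its $\zeta$-derivative, uniformly over $s_1,s_2\ge0$ and $0\le\zeta\le1$. We may differentiate \eqref{eq:EJ} under the expectation, and Proposition~\ref{prop:general} yields \eqref{eq:Delta}.

[Step 5] The sum over dataset sizes. For $n\ge2$, the density of $(s_1,s_2)$ on $s_1>s_2>0$ is proportional to $(s_1-s_2)(s_1s_2)^{(n-3)/2}e^{-(s_1+s_2)/2}$ \citep[Section 3.2]{muirhead1982}. Put $\rho=\sqrt{s_1s_2}$ and $\xi=(s_1+s_2)/2-\rho$. This is a bijection onto $(0,\infty)^2$, its inverse is the map in the theorem, and $(s_1-s_2)\,ds_1ds_2=4\rho\,d\rho\,d\xi$. So $(\rho,\xi)$ has density $\rho^{n-2}e^{-\rho-\xi}/(n-2)!$. Since $(n-2)_k=0$ for $2\le n<k+2$,
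\[
\sum_{n=\max(2,q-1)}^{m-1}(n-2)_k\frac{\rho^{n-2}e^{-\rho}}{(n-2)!}=\rho^k\sum_{n=\max(k+2,q-1)}^{m-1}\frac{\rho^{n-2-k}e^{-\rho}}{(n-2-k)!}=\rho^k\pi_k(\rho).
\]
Together with \eqref{eq:nu} and \eqref{eq:Delta}, this proves \eqref{eq:main}. For $n=1$, we have $s_2=0$ and $s_1\sim\chi^2_2$, which is the law of $2\xi$ for a standard exponential $\xi$. Since $(-1)_k=(-1)^kk!$, this gives the expression for $\Delta_1$. The expression for $\Delta_0$ is Proposition~\ref{prop:general} with $n=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}\label{a:alg}
\begin{proof}
Let $l=\log(mpB/\varepsilon)$ and $\eta=1/(10p)$. We use the notation of Appendix~\ref{a:exact} for $T=\emptyset$ and $T=\{z^*\}$. In both cases $\lambda_i\ge1/M$ and $c,\sigma^2,\|b\|^2\le M$ for some $1\le M\le B^{O(1)}$.

[Step 1] A bound in the complex domain. Fix $\rho_0,\xi_0>0$, and consider complex variables with
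\begin{equation}\label{eq:disc}
|\rho-\rho_0|\le\eta\rho_0,\qquad|\xi-\xi_0|\le\xi_0/2,
\end{equation}
as well as $|t|\le\rho_0$ and $|\zeta|,|u_1|,|u_2|\le\eta/M$. Put $\mu_i=\lambda_i+\zeta$. Then $|\arg\rho|,|\arg\mu_i|\le0.11$ and $|\arg\xi|\le\pi/6$. With principal square roots, $s_1=\rho+\xi+\sqrt\xi\sqrt{\xi+2\rho}$ and $s_2=\rho^2/s_1$ are holomorphic, and $|\arg s_a|\le\pi/6+0.22$. Hence $\mu_i+s_a$ and $s_a/\mu_i$ lie in the right half-plane. In particular, $\sqrt{\mu_i+s_a}$ is holomorphic and $|\mu_i/(\mu_i+s_a)|\le1$. The number $2\xi\mu_i/(\mu_i+\rho)^2$ also lies in the right half-plane, so
\[
|(\mu_i+s_1)(\mu_i+s_2)|=|(\mu_i+\rho)^2+2\xi\mu_i|\ge|\mu_i+\rho|^2\ge(1-\eta)^2(\lambda_i+\rho_0)^2 .
\]
Let $F_\zeta$ be \eqref{eq:F} with $(c,\lambda_i)$ replaced by $(c+\sigma^2\zeta,\mu_i)$. Its factors satisfy $|d_i|\le(1+3\eta)(\lambda_i+\rho_0)$. Multiplying out the two factors of \eqref{eq:F}, we find
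\[
\frac{|F_\zeta(t,u)|}{\prod_{i,a}|\mu_i+s_a|^{1/2}}\le\Big(\frac{1+3\eta}{1-\eta}\Big)^p\big(M+M(1+\rho_0)+M^2\big)=O\big(M^2(1+\rho_0)\big).
\]
By \eqref{eq:KF} and Cauchy's estimates in $t,u_1,u_2,\zeta$, the function $\rho^k\Psi_k$ is holomorphic on \eqref{eq:disc} and satisfies
\begin{equation}\label{eq:bound}
|\rho^k\Psi_k|=O\big(p^3M^5(1+\rho_0)\big),
\end{equation}
where we used $|\rho/\rho_0|^k\le(1+\eta)^{p+1}\le2$.

The bound on $F_\zeta$ also holds with $\rho=\rho_0=t=0$. By the cancellation noted after \eqref{eq:EJ2}, the sum in the expression for $\Delta_1$ is the difference, between the two choices of $T$, of $\partial_\zeta(1+\partial_{u_1})\big(F_\zeta/\prod_{i,a}\sqrt{\mu_i+s_a}\big)$ at $t=\zeta=0$ and $u=0$. This sum is therefore holomorphic and $O(p^3M^5)$ on $|\xi-\xi_0|\le\xi_0/2$.

[Step 2] Truncation and rounding. Let $A=e^{C_0l}$, where $C_0$ is a large absolute constant. The exponents written $O(1)$ in this step do not depend on $C_0$. We use the standard tail bound
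\[
\Pr(|\mathrm{Poisson}(\rho)-\rho|\ge x)\le2\exp\big(-x^2/(2(\rho+x))\big).
\]
It gives $\pi_k(\rho)\le2e^{-\rho/12}$ for $\rho\ge2m$. By \eqref{eq:bound}, restricting the double integral to $[1/A,A]^2$ therefore changes it by at most $(mpB)^{O(1)}/A$.

Let $w=1+12\log A$. Call $\rho$ \emph{flat} if $\rho>100p^2$ and $\rho$ lies outside the two windows $|\sqrt\rho-\sqrt q|\le w$ and $|\sqrt\rho-\sqrt m|\le w$. For flat $\rho$ we have $|\rho-q|,|\rho-m|\ge w\sqrt\rho$ and $k+3\le\sqrt\rho$. The tail bound with $x=(w-1)\sqrt\rho$ then gives $|\pi_k(\rho)-\mathbf 1(q\le\rho\le m)|\le2A^{-3}$. We replace $\pi_k$ by this indicator at flat points, which changes the integral by at most $(pB)^{O(1)}/A$. For $C_0$ large, the two errors total at most $\varepsilon/3$.

[Step 3] The grid. Divide the $\xi$-range geometrically with ratio $9/8$, and the $\rho$-range geometrically with ratio $1+\eta/4$. Cut the $\rho$-range further at $100p^2$, at the ends of the two windows, and inside the windows at steps of at most $1/10$ in $\sqrt\rho$. There are $O(l)$ intervals in $\xi$ and $O(pl)$ intervals in $\rho$.

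A $\rho$-interval with left end $\rho_0$ either has flat interior, where the rounded weights are constant, or has length at most $\sqrt{\rho_0}/4$. In the second case, on the disc around $\rho_0$ whose radius is four times that length,
\[
|\pi_k(\rho)|\le e^{|\rho|-\re\rho}\le\exp\big((\operatorname{Im}\rho)^2/(2\re\rho)\big)\le2 .
\]
Thus on every cell the integrand extends holomorphically to the polydisc centered at the lower left corner, with radii four times the side lengths. This polydisc lies in \eqref{eq:disc}, and the integrand is bounded by $A^{O(1)}$ on it. Its Taylor polynomial of degree less than $j$ in each variable approximates it on the cell within $A^{O(1)}4^{-j}$.

On each cell we use the tensor product of $j$-point Clenshaw--Curtis rules, which have positive weights and are exact for these polynomials. The total error is at most $A^{O(1)}4^{-j}\le\varepsilon/3$ for some $j=O(l)$, and there are $O(pl^4)$ nodes. By the end of Step 1, the same truncation and rule in $\xi$ alone give $\Delta_1$ within $\varepsilon/3$. The term $\Delta_0$ is computed directly.

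[Step 4] The operation count. Rotating $x^*$ and $\beta$ to the eigenbasis of $\Sigma$ and expanding the polynomials $D$, $DL$, $D\ell$ and $Dr$ takes $O(p^2)$ operations. We store rational functions as unreduced fractions. At every node $s_1\ne s_2$, and the divided differences in \eqref{eq:K} are obtained from
\[
f[t,s]=\frac{f(t)-f(s)}{t-s},\qquad f[t,s_1,s_2]=\frac{f[t,s_1]-f[t,s_2]}{s_1-s_2},
\]
together with $f[t,t,\dots]=\partial_tf[t,\dots]$ and $f[t,t,t,\dots]=\frac12\partial_t^2f[t,\dots]$, where the dots stand for the nodes $s_a$. The $\zeta$-derivative follows from the chain rule and $\partial_\zeta f^\zeta|_{\zeta=0}=f'$. Hence \eqref{eq:Psi} requires a bounded number of evaluations, sums, products and derivatives of polynomials of degree $O(p)$, followed by one exact division. With fast polynomial arithmetic this costs $O(p\log(2p))$ per node. The total is $O(p^2l^5)$.
\end{proof}

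\subsection{Proof of Theorem~\ref{thm:four}}
We quote the following result of \citet[Theorem 3.1]{oliveira2016}.

\begin{lemma}\label{lem:oliveira}
Let $z_1,\dots,z_k\in\mathbb R^p$ be i.i.d. with $\E[z_1z_1^T]=I$ and $\E(v^Tz_1)^4\le\kappa^2\|v\|^4$ for all $v$. For every $\alpha\in(0,1)$, with probability at least $1-\alpha$, the smallest eigenvalue of $k^{-1}\sum_iz_iz_i^T$ is at least $1-C_1\kappa\sqrt{(p+2\log(2/\alpha))/k}$, where $C_1$ is an absolute constant.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
In Steps 1--4, $\lesssim$ hides constants that depend only on $\kappa$. Let $P_{\rm G}$ be the Gaussian model with the same $(\Sigma,\beta,\sigma^2)$ as $P$. By Theorem~\ref{thm:exact}, its DShapley is $\nu_{\rm G}$. We replace the observations from $P$ by observations from $P_{\rm G}$ one at a time.

[Step 1] The effect of one observation. Let $S$ consist of independent observations, each drawn from $P$ or $P_{\rm G}$. Put $Z_S=X_S\Sigma^{-1/2}$, $x=\Sigma^{-1/2}x^*$ and $b=-\gamma\Sigma^{-1/2}\beta$, so that $\|x\|=d$ and $\|b\|=g$. Define
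\begin{gather*}
G=(\gamma\Sigma^{-1}+Z_S^TZ_S+\zeta I)^{-1},\qquad G_*=(G^{-1}+xx^T)^{-1},\qquad V=GZ_S^TZ_SG,\\
\delta=G(b+Z_S^Te_S),\qquad \ell_S=x^TGx,\qquad r_S=e^*-x^T\delta .
\end{gather*}
By \eqref{eq:update}, $\phi_S(\zeta):=J_{S\cup\{z^*\}}(\zeta)-J_S(\zeta)=r_S^2/(1+\ell_S)$. By the proof of Proposition~\ref{prop:general}, the reduction in risk from adding $z^*$ to $S$ is $-\phi_S'(0)$.

Add to $S$ an independent observation with whitened input $z$ and error $e$, and call the result $S^+$. Write $a=z^TGz$, $w=z^TGx$, $u=e-z^T\delta$, and $a_*=z^TG_*z=a-w^2/(1+\ell_S)$. The Sherman--Morrison formula gives
\[
r_{S^+}=r_S-\frac{wu}{1+a},\qquad 1+\ell_{S^+}=\frac{(1+\ell_S)(1+a_*)}{1+a},
\]
and hence
\[
\phi_{S^+}-\phi_S=\frac1{(1+\ell_S)(1+a_*)}\Big(\frac{r_S^2w^2}{1+\ell_S}-2r_Swu+\frac{w^2u^2}{1+a}\Big).
\]
Given all inputs, $\delta$ has mean $\bar\delta=Gb$ and covariance $\sigma^2V$. Let $\bar r=e^*-x^T\bar\delta$. The conditional mean of the last display is
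\begin{equation}\label{eq:I}
\mathcal I(z,\zeta)=w\,(z^Tv)\,f_1(z)+\frac{\sigma^2w^2}{1+\ell_S}\,f_2(z)+\frac{w^2(z^T\bar\delta)^2}{(1+\ell_S)(1+a)(1+a_*)},
\end{equation}
where
\[
v=\frac{\bar r^2+\sigma^2x^TVx}{(1+\ell_S)^2}\,Gx+\frac{2(\bar r\bar\delta-\sigma^2Vx)}{1+\ell_S},\qquad f_1=\frac1{1+a_*},\qquad f_2=\frac{1+z^TVz}{(1+a)(1+a_*)} .
\]
Also $\partial_\zeta r_S=x^TG\delta$ and $\partial_\zeta\ell_S=-x^TG^2x$, so the conditional mean of $\phi_S'$ is $x^TGv$.

[Step 2] Bounds for complex $\zeta$. Fix the inputs of $S$. Let $G_0$ and $V_0$ be the values of $G$ and $V$ at $\zeta=0$, and let $\tau=\|G_0\|$. The quantities in \eqref{eq:I} are rational in $\zeta$, and we consider them on the disc $|\zeta|\le1/(2\tau)$.

With $E=(I+\zeta G_0)^{-1}$, we have $G=EG_0$, $V=EV_0E$ and $0\preceq V_0\preceq G_0$. The matrix $E$ commutes with $G_0$, and its eigenvalues have modulus at most $2$ and real part at least $2/3$. The same reasoning applies to $G_*$, whose value at zero is at most $G_0$. Thus $\|G\|,\|G_*\|\le2\tau$ and $\|V\|\le4\tau$, and for real $y$,
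\[
\re(y^TGy)\ge\tfrac23\,y^TG_0y,\quad \re(y^TG_*y)\ge0,\quad|y^TVy|\le4\,y^TG_0y,\quad\|Gy\|^2\le4\tau\,y^TG_0y .
\]
It follows that $|1+\ell_S|$, $|1+a|$ and $|1+a_*|$ are at least $1$, and that
\[
|1+z^TVz|\le6|1+a|,\qquad|x^TVx|\le6|1+\ell_S|,\qquad\|Gx\|^2\le6\tau|1+\ell_S| .
\]
We also have $\|Gx\|\le2\tau d$, $\|\bar\delta\|\le2\tau g$ and $|\bar r|\le|e^*|+2\tau dg$. Therefore
\begin{align}
\|Gx\|\,\|v\|&\lesssim\frac{(e^{*2}+\tau^2d^2g^2+\sigma^2|1+\ell_S|)\|Gx\|^2}{|1+\ell_S|^2}+\tau d\big((|e^*|+\tau dg)\tau g+\sigma^2\tau d\big)\notag\\
&\lesssim\Theta(\tau):=\tau^2\big(d^2(e^{*2}+\sigma^2)+dg|e^*|\big)+\tau^3d^2g^2 .\label{eq:Theta}
\end{align}

[Step 3] One replacement. Let $\bar f_1$ and $\bar f_2$ be obtained from $f_1$ and $f_2$ by replacing each quadratic form in $z$ by the trace of its matrix. Summing the inequalities of Step 2 over a basis shows that $|1+\tr G|,|1+\tr G_*|\ge1$ and $|1+\tr V|\le6|1+\tr G|$. Hence, for $j=1,2$,
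\[
|f_j-\bar f_j|\lesssim|z^TGz-\tr G|+|z^TG_*z-\tr G_*|+|z^TVz-\tr V| .
\]
Both input laws are $(\kappa,\omega)$-regular. Applying regularity to real and imaginary parts gives $\|f_j-\bar f_j\|_{L^2}\lesssim\omega\tau$, and $\|(z^Tv_1)(z^Tv_2)\|_{L^2}\lesssim\|v_1\|\|v_2\|$ for complex vectors $v_1,v_2$. The mean modulus of the last term of \eqref{eq:I} is $\lesssim\tau^4d^2g^2\le\tau\Theta(\tau)$. By the Cauchy--Schwarz inequality and \eqref{eq:Theta}, under either law,
\[
\Big|\E_z\,\mathcal I(z,\zeta)-x^TGv\,\bar f_1-\frac{\sigma^2x^TG^2x}{1+\ell_S}\,\bar f_2\Big|\lesssim\omega\tau\,\Theta(\tau).
\]
The subtracted expression is the same for the two laws, so the two values of $\E_z\mathcal I(z,\zeta)$ differ by $\lesssim\omega\tau\Theta(\tau)$ on the disc. For fixed $Z_S$, $|\mathcal I|$ is bounded there by a constant times $1+\|z\|^4$. Both expectations are thus holomorphic and may be differentiated under the integral. Cauchy's estimate shows that, given the inputs of $S$, changing the law of the added observation changes the mean of $\phi'_{S^+}(0)$ by
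\begin{equation}\label{eq:swap}
\lesssim\omega\tau^2\,\Theta(\tau).
\end{equation}

[Step 4] Summation. Let $n\ge q-1$, and suppose that $S$ has $n-1$ or $n$ observations. We claim that
\begin{equation}\label{eq:tau}
\E\tau^j\lesssim(n+\lambda_0)^{-j}\qquad(1\le j\le5).
\end{equation}
We always have $\tau\le1/\lambda_0$, which proves the claim if $n\le\lambda_0$. Otherwise $n\ge N/3\ge(C/3)(p+\log_+(1/\lambda_0))$. At least $(n-1)/2$ observations of $S$ share a law. For $C$ large, Lemma~\ref{lem:oliveira} applied to them gives $\tau\le8/n$ with probability at least $1-2e^{-c_\kappa n}$, for some $c_\kappa>0$ depending only on $\kappa$. For $C$ large we also have $\lambda_0^{-j}\le e^{c_\kappa n/2}$. Hence $\E\tau^j\le(8/n)^j+2e^{-c_\kappa n/2}\lesssim n^{-j}$, and \eqref{eq:tau} follows.

Let $\Theta_n=\Theta(1/(n+\lambda_0))$, and let $\Delta_n^{\rm G}$ be $\Delta_n$ under $P_{\rm G}$. The last sentence of Step 1, \eqref{eq:Theta} and \eqref{eq:tau} give $|\Delta_n|\lesssim\Theta_n$. Making $n$ replacements and using \eqref{eq:swap} and \eqref{eq:tau} gives
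\[
|\Delta_n-\Delta_n^{\rm G}|\lesssim\frac{n\,\omega}{(n+\lambda_0)^2}\,\Theta_n\lesssim\frac\omega N\,\Theta_n .
\]
Since $\sum_{n\ge q-1}\Theta_n\lesssim m\mathcal V$, part (i) follows from \eqref{eq:nu}.

[Step 5] The lower bound. Take $\Sigma=I$, $\beta=0$, $\sigma=0$, $\gamma=1$ and $y^*=1$. Under $P$, let $X$ be zero with probability $1/2$ and distributed as $\mathcal N(0,2I)$ otherwise. For both $P$ and $P_{\rm G}$, with $G=(I+X_S^TX_S)^{-1}$, we have $\Delta_n=-\E[x^{*T}G^2x^*/(1+x^{*T}Gx^*)^2]$. By rotational invariance, $-\Delta_n/d^2\to p^{-1}\E\tr G^2$ as $d\to0$. Below, $p$ and $n/p$ exceed a large absolute constant.

Under $P_{\rm G}$, the second moment of the inverse Wishart distribution \citep{vonrosen1988} gives
\[
\frac1p\E\tr G^2\le\frac1p\E\tr\big[(X_S^TX_S)^{-2}\big]=\frac{n-1}{(n-p)(n-p-1)(n-p-3)}\le\frac1{n^2}\Big(1+\frac{3.5\,p}n\Big).
\]
Under $P$, condition on the number $k\sim\mathrm{Binomial}(n,1/2)$ of nonzero inputs, and use
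\[
1/G_{11}=\min_{v:\,v_1=1}\big(\|v\|^2+\|X_Sv\|^2\big).
\]
If $k\ge2p$, choose $v$ so that $X_Sv$ is the least squares residual of the first column on the other columns. Then $\E[\|X_Sv\|^2\mid k]=2(k-p+1)$ and $\E[\|v\|^2\mid k]=1+(p-1)/(k-p)\le2$. If $k<2p$, the first coordinate vector gives conditional mean $1+2k$. Thus
\[
\E[1/G_{11}]\le n+2-2(p-1)\Pr(k\ge2p)\le n-1.9\,p .
\]
By symmetry and Jensen's inequality,
\[
\frac1p\E\tr G^2\ge\E[G_{11}^2]\ge(n-1.9\,p)^{-2}\ge\frac1{n^2}\Big(1+\frac{3.8\,p}n\Big).
\]
Summing over $q-1\le n\le m-1$ with $m\ge2q$ gives $\lim_{d\to0}m(\nu_{\rm G}-\nu)/d^2\ge0.3\,p/(8q^2)$. Here $N=q+1$ and $\mathcal V=d^2/(mN)$, so part (ii) holds for all sufficiently small $d>0$.
\end{proof}

\end{document}
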